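\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}

\title{On the sharp Wasserstein modulus of posterior means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $X=\theta+\sigma Z$, where $\sigma>0$ is known and $Z\sim\mathcal N(0,I_d)$ is
independent of $\theta\in\R^d$. A statistician with prior $G_1$ estimates $\theta$ by
$m_{G_1}(X)=\E_{G_1}[\theta\mid X]$. If in fact $\theta\sim G_0$, her risk is
$R(G_1,\sigma;G_0)=\E_{G_0}|m_{G_1}(X)-\theta|^2$. The part of this risk that is due to
her prior is the regret
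\[
\Reg(G_1,\sigma;G_0)=R(G_1,\sigma;G_0)-R(G_0,\sigma;G_0)
=\E_{G_0}|m_{G_1}(X)-m_{G_0}(X)|^2 .
\]
Measure the error in her prior by the Wasserstein distance $W_2(G_0,G_1)$, the least value
of $(\E|\theta_1-\theta_0|^2)^{1/2}$ over couplings of $\theta_0\sim G_0$ and
$\theta_1\sim G_1$. Does a nearly correct prior always give a nearly optimal estimate, and
at what rate?

This note determines the rate, up to absolute constants, for every dimension, distance and
noise level, with no assumption on either prior.\footnote{The question grows out of
\citet{chen2023}, who takes $d=1$ and two centered priors with variances at most $V$. He
bounds $R(G_1,\sigma;G_0)$ by a multiple of $V+\sigma^2$, and by a constant free of
$\sigma$ when $G_1$ obeys a tail condition. Those bounds do not improve as $G_1$
approaches $G_0$. The remark after Theorem~\ref{thm:lower} shows that, under the moment
constraints alone, no regret bound free of $\sigma$ can tend to zero with $W_2$.}
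For $w>0$, put $L=\log(e+1/w)$ and $\Lambda_d(L)=\min\{\sqrt{dL},\,d+d^{1/4}\sqrt L\}$. We
prove that
\begin{equation}\label{eq:main}
\sup_{W_2(G_0,G_1)\le\sigma w}\frac{\Reg(G_1,\sigma;G_0)}{\sigma^2}
\ \asymp\ \omega_d(w)\equiv w^2+\min\{d,\ w^2\Lambda_d(L)\}.
\end{equation}
Written out, the modulus has five regimes:
\[
\omega_d(w)\asymp
\begin{cases}
w^2, & d^{1/2}\le w,\\
d, & d^{1/4}\le w\le d^{1/2},\\
w^2\sqrt{dL}, & e^{-d}\le w\le d^{1/4},\\
w^2d, & e^{-d^{3/2}}\le w\le e^{-d},\\
w^2d^{1/4}\sqrt L, & w\le e^{-d^{3/2}}.
\end{cases}
\]
In a fixed dimension, the regret is therefore at most of order
$W_2^2\sqrt{\log(e+\sigma/W_2)}$, and the logarithm is needed already for two-point priors
on the line. As $d\to\infty$, the worst-case regret is negligible next to $d\sigma^2$, the
risk of $X$ itself, if and only if $w=o(d^{1/4})$. For $w\le1$, no other decision rule
built from $G_1$ has a smaller order of worst-case regret. Finally,
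$\Reg/\sigma^4$ is the relative Fisher information between the two laws of $X$, so
\eqref{eq:main} is also the sharp stability estimate for the score of a Gaussian-smoothed
measure.

Earlier bounds average over the noise level, restrict the priors, or modify the rule. The
identity of \citet{verdu2010} implies that
$\int_\sigma^\infty\Reg(G_1,\tau;G_0)\,2\sigma^2\tau^{-3}d\tau\le W_2^2$, and
\citet{luo2026} show that a quadratic cost is minimax for such time-averaged score errors.
By \eqref{eq:main}, a single noise level behaves differently. \citet{chewi2026} bound
relative Fisher information along the Ornstein--Uhlenbeck flow by a multiple of $W_2^2$
under regularity assumptions. The empirical Bayes literature bounds regret by the
Hellinger distance between the laws of $X$. \citet{jiang2009} and \citet{saha2020} do so
for a regularized rule. \citet{chenwu2026} treat the posterior mean itself when both
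priors have compact support or exponential tails, and show that a bound nearly quadratic
in that distance fails under moment conditions alone. \citet{wu2012} study the
Wasserstein continuity of the correctly specified risk $R(G,\sigma;G)$. We know of no
earlier bound on the regret at a fixed noise level that vanishes with $W_2$ uniformly over
all priors, even for $d=1$.

Lemma~\ref{lem:crude} gives a simple bound that is sharp for $w\ge d^{1/4}$.
Theorem~\ref{thm:upper} covers smaller $w$, and Theorem~\ref{thm:lower} supplies the
matching examples. Together they prove \eqref{eq:main}. Four supporting lemmas are proved
at the end.

Throughout, $c$ and $C$ are positive absolute constants that may change between
occurrences, and $\varphi$ is the standard normal density in the appropriate dimension. By
scaling, we take $\sigma=1$ in all proofs. Write $f_G=G\star\varphi$, and abbreviate
$f_{G_i},m_{G_i}$ to $f_i,m_i$. Tweedie's formula and Jensen's inequality show that
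$s=\nabla\log f_G$ satisfies
\begin{equation}\label{eq:score}
s(x)=m_G(x)-x=-\E_G[Z\mid X=x],\qquad \nabla s\succeq-I_d,\qquad
\int e^{|s|^2/4}f_G\le2^{d/2}.
\end{equation}
We also use two standard facts about $T=|Z|^2-d$:
\begin{equation}\label{eq:chisq}
\E T^2=2d,\qquad \E e^{\gamma T}\le e^{2d\gamma^2}\quad\text{for }|\gamma|\le1/4 .
\end{equation}

\begin{lemma}\label{lem:crude}
For all priors on $\R^d$, $\Reg(G_1,\sigma;G_0)\le4W_2^2(G_0,G_1)+5d\sigma^2$.
\end{lemma}

\begin{proof}
Joint convexity of relative entropy gives $\KL(f_0\|f_1)\le W_2^2/2$. By the
Donsker--Varadhan inequality and \eqref{eq:score},
\[
\tfrac14\E_{G_0}|m_1(X)-X|^2\le\KL(f_0\|f_1)+\log\int e^{|m_1(x)-x|^2/4}f_1(x)\,dx
\le\tfrac12W_2^2+\tfrac d2\log2 .
\]
Also $\E_{G_0}|m_0(X)-X|^2\le d$. Now use $|m_1-m_0|^2\le2|m_1-x|^2+2|m_0-x|^2$.
\end{proof}

A bound that vanishes with $W_2$ has to use the cancellation between $m_1$ and $m_0$. Their
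difference is the gradient of $\log(f_1/f_0)$. We express it through gradients of
conditional expectations of bounded random variables, which Lemma~\ref{lem:linear}
controls.

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $\sigma,w>0$. Any two priors on $\R^d$ with $W_2(G_0,G_1)\le\sigma w$
satisfy
\[
\Reg(G_1,\sigma;G_0)\le C\sigma^2w^2\Lambda_d(L),\qquad L=\log(e+1/w).
\]
\end{theorem}

\begin{proof}
Take a coupling $(\theta_0,\theta_1)$, independent of $Z$, for which $h=\theta_1-\theta_0$
has $\E|h|^2\le w^2$. We may assume that it is bounded. Indeed, replacing
$(\theta_0,\theta_1)$ by $(0,0)$ outside a large ball does not increase $\E|h|^2$. As the
ball grows, $f_i$ and $\nabla f_i$ converge pointwise, and Fatou's lemma applies.

Let $g=\log(f_1/f_0)$. Then $\nabla g=m_1-m_0$ is bounded, and the regret equals
$\int|\nabla g|^2f_0$. Set
\[
g_i=g(\theta_i+Z),\qquad \ell=h\cdot Z-|h|^2/2,\qquad t=16L ,
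\]
so that $t\ge16$ and $e^{-t/8}\le w^2$. We bound the integral separately over
$\{|g|>t\}$ and $\{|g|\le t\}$.

We begin with $\{|g|>t\}$. Define $\psi_0,\psi_1$ by $\psi_i(0)=0$,
$\psi_0'(u)=\one\{|u|>t\}$ and $\psi_1'(u)=e^{-u}\psi_0'(u)$. Integration by parts gives
\[
\E[\psi_i(g_i)T]=\int\psi_i(g)\Delta f_i
=-\int_{|g|>t}(\nabla g\cdot\nabla\log f_i)\,f_0,\qquad i=0,1 .
\]
Subtracting one identity from the other,
\begin{equation}\label{eq:tails}
\begin{split}
\int_{|g|>t}|\nabla g|^2f_0
={}&\E[(g_0-t)_+T]-\E[(e^{-t}-e^{-g_1})_+T]\\
&-\E[(-g_0-t)_+T]+\E[(e^{-g_1}-e^{t})_+T].
\end{split}
\end{equation}
Any random variable $U$ with $\E e^U=1$ has $\E(U-u)_+^2\le2e^{-u}$. Since
$\E e^{g_0}=1$, the first two terms of \eqref{eq:tails} are at most
$C\sqrt d\,e^{-t/2}\le C\sqrt d\,w^2$ in absolute value. For the other two, take
$U=\ell-g_0$, which has $\E e^U=\E e^{-g_1}=1$. Because $|y|-1\le y^2/4$,
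\[
Y\equiv(-g_0-t/2)_+\le(U-t/4)_++|h|^2/2+(h\cdot Z)^2/4 .
\]
Hence $\E Y\le Cw^2$. Cauchy--Schwarz, applied conditionally on $h$ to the last two
summands, gives $\E[Y|T|]\le C\sqrt d\,w^2$. This bounds the third term of
\eqref{eq:tails}. The fourth is at most $\E[F|T|]$, where $F=e^{-g_1}\one\{g_1<-t\}$, and
\begin{align*}
\frac{\E[F|T|]}{4\sqrt d}
&\le\E[F(\log F+t)]+e^{-t}\,\E e^{|T|/(4\sqrt d)}
\tag{$Fy\le F\log F+e^y$}\\
&\le\E[(t-g_0)\one\{g_0<-t\}]+Ce^{-t}
\tag{$e^{-g}f_1=f_0$ and \eqref{eq:chisq}}\\
&\le4\E Y+Ce^{-t}\le Cw^2 .
\end{align*}
So \eqref{eq:tails} is at most $C\sqrt d\,w^2\le Cw^2\Lambda_d(L)$.

On $\{|g|\le t\}$ we interpolate between the priors.\footnote{The interpolation is a
Fisher-information version of the representation of relative entropy as an integral of
skewed $\chi^2$ divergences; see \citet{nishiyama2020}.} For $\alpha\in(0,1)$, let
\[
a_\alpha(u)=\frac{e^u-1}{1-\alpha+\alpha e^u},\qquad
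k_\alpha(u)=2\alpha(1-\alpha+\alpha e^u)\,a_\alpha'(u)^2
=\frac{\partial}{\partial\alpha}\Big(\frac{\alpha e^u}{1-\alpha+\alpha e^u}\Big)^2 .
\]
With $\eta=1/(1+2e^t)$, the last expression shows that
\begin{equation}\label{eq:kernel}
\int_0^1k_\alpha(u)\,d\alpha=1\ \text{ for all }u,\qquad
\int_\eta^{1-\eta}k_\alpha(u)\,d\alpha\ge\frac49-\frac19=\frac13\ \text{ for }|u|\le t .
\end{equation}
Let $B$ be an independent Bernoulli$(\alpha)$ variable, let $X=\theta_B+Z$, and put
\[
a=a_\alpha\Big(\log\frac{\varphi(X-\theta_1)}{\varphi(X-\theta_0)}\Big)
=a_\alpha\big(h\cdot Z+(B-\tfrac12)|h|^2\big).
\]
Given $(\theta_0,\theta_1)$, the density of $X$ is
$(1-\alpha)\varphi(x-\theta_0)+\alpha\varphi(x-\theta_1)$. It follows that
\[
\rho_\alpha(x)\equiv\E[a\mid X=x]
=\frac{f_1(x)-f_0(x)}{(1-\alpha)f_0(x)+\alpha f_1(x)}=a_\alpha(g(x)),
\]
and therefore $2\alpha\,\E|\nabla\rho_\alpha(X)|^2=\int k_\alpha(g)|\nabla g|^2f_0$. Let
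$H_\alpha=\E[a^2+|\nabla a|^2]$, where the gradient is taken in $Z$. The same conditional
density and \eqref{eq:kernel} give
\[
\int_0^12\alpha H_\alpha\,d\alpha
=\E\int_0^1\Big[\frac{2\alpha(e^\ell-1)^2}{1-\alpha+\alpha e^\ell}
+k_\alpha(\ell)|h|^2\Big]d\alpha
=2\E[e^\ell-1-\ell]+\E|h|^2\le2w^2 .
\]
For $\alpha\in[\eta,1-\eta]$ we have $|a|\le1/\eta\le3e^t$, and
$(3e^t)^2e^{-34L}\le9w^2$. Hence
\begin{align*}
\int_{|g|\le t}|\nabla g|^2f_0
&\le3\int_\eta^{1-\eta}2\alpha\,\E|\nabla\rho_\alpha(X)|^2\,d\alpha
\tag{by \eqref{eq:kernel}}\\
&\le C\Lambda_d(34L)\int_0^12\alpha\,(H_\alpha+9w^2)\,d\alpha
\tag{Lemma~\ref{lem:linear}}\\
&\le Cw^2\Lambda_d(L).
\end{align*}
Adding the two regions proves the theorem.
\end{proof}

The bounds are attained by priors with two components whose posterior means are far apart.
A small displacement of one component changes the posterior odds a little, and this moves
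the estimate a lot.

\begin{theorem}\label{thm:lower}
For all $d\ge1$ and $\sigma,w>0$, there are compactly supported priors on $\R^d$ with
$W_2(G_0,G_1)\le\sigma w$ and
\[
\Reg(G_1,\sigma;G_0)\ge c\,\sigma^2\omega_d(w).
\]
If $w\le1$, they can be chosen so that every decision rule $\delta$ satisfies
\[
\max_{i=0,1}\big\{\E_{G_i}|\delta(X)-\theta|^2-R(G_i,\sigma;G_i)\big\}
\ge c\,\sigma^2\omega_d(w).
\]
\end{theorem}

\begin{proof}
Two point masses at distance $w$ have regret $w^2$. It remains to attain
$c\min\{d,w^2\Lambda_d(L)\}$. Let $d_0$ be a sufficiently large absolute constant.

Suppose first that $d<d_0$. It suffices to attain $cw^2\sqrt L$ for small $w$, with priors
on a coordinate axis. Let $D=\sqrt{2\log(1/w)}$, and define $p$ and $q=1-p$ by
$q/p=e^{D^2/2-D}$. Then $p\ge w^2$, so $h=w/\sqrt p\le1$. Take
\begin{equation}\label{eq:twopoint}
G_0=p\delta_0+q\delta_D,\qquad G_1=p\delta_{-h}+q\delta_D .
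\end{equation}
The posterior log odds of the atom $D$ are $D(x-1)$ under $G_0$ and $D(x-1)+hx+h^2/2$
under $G_1$. For $x\in[1,1+1/D]$, we thus have $m_1(x)-m_0(x)\ge cDh-h$ and
$\min\{f_0(x),f_1(x)\}\ge cp$. For small $w$, the regret is at least
$cph^2D\ge cw^2\sqrt L$.

Now let $d\ge d_0$ and $n=d-1$, and write the observation as $(x,y)\in\R^n\times\R$. Given
priors $P,Q$ on $\R^n$ and weights $p+q=1$, let $G_0=(pP+qQ)\otimes\delta_0$. Obtain $G_1$
by moving one of the two components a distance $h$ along the last coordinate. Define
\begin{equation}\label{eq:I}
v(x)=\frac{qf_Q(x)}{pf_P(x)},\qquad
\mathcal I(b)=\int_{1\le v\le2e^b}|m_Q-m_P|^2\,qf_Q .
\end{equation}
The first $n$ coordinates of $m_0$ equal $m_P+\frac{v}{1+v}(m_Q-m_P)$. The same formula
holds for $m_1$, with $v$ multiplied by $e^{hy-h^2/2}$ if $Q$ is moved, and divided by it
if $P$ is moved. Under $G_0$, the coordinate $y$ is standard normal and independent of
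$x$. For $y\in[-2,-1]$, moving $P$ raises the log odds by at least $h$, and moving $Q$
lowers them by at least $h+h^2/2$. The logistic function has derivative bounded below on
$[-1,3]$. Integrating over these $y$ and the region in \eqref{eq:I}, we get
\begin{align}
W_2^2&\le ph^2, & \Reg&\ge ch^2\,\mathcal I(1)
&&\text{if $P$ is moved and $h\le1$},\label{eq:moveP}\\
W_2^2&\le h^2, & \Reg&\ge c\min\{h^2,1\}\,\mathcal I(1+h^2/2)
&&\text{if $Q$ is moved}.\label{eq:moveQ}
\end{align}
Let $u_0$ be the constant in Lemma~\ref{lem:code}. There are three cases.

If $w^2>e^{-u_0^2}$, then $L\le C$. Take $h=\min\{w,n^{1/4}\}$, and apply
Lemma~\ref{lem:code} with $u=u_0$ and $b=1+h^2/2$. By \eqref{eq:moveQ}, the regret is at
least $ch^2\sqrt n\ge c\min\{d,w^2\Lambda_d(L)\}$.

If $w^2\le e^{-u_0^2}$ and $L\le d^{3/2}$, apply Lemma~\ref{lem:code} with
$u=\min\{\sqrt{2\log(1/w)},\sqrt n\}$ and $b=1$. Then $p\ge w^2$, so we may take
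$h=w/\sqrt p$ in \eqref{eq:moveP}. The regret is at least
$cw^2u\sqrt n\ge cw^2\min\{\sqrt{dL},d\}\ge cw^2\Lambda_d(L)$.

If $L>d^{3/2}$, apply Lemma~\ref{lem:polytope} with $D=\sqrt{2\log(1/w)}$. Again
$p\ge w^2$, and \eqref{eq:moveP} with $h=w/\sqrt p$ gives regret at least
$cw^2d^{1/4}\sqrt L\ge cw^2\Lambda_d(L)$.

For the last claim, the excess risk of $\delta$ under $G_i$ is $\int|\delta-m_i|^2f_i$. The
larger of the two is at least $\frac14\int|m_1-m_0|^2\min\{f_0,f_1\}$. When $w\le1$, each
construction has $h\le1$, and each estimate above holds with $\min\{f_0,f_1\}$ in place of
$f_0$. This is clear for the point masses and for \eqref{eq:twopoint}. In
\eqref{eq:moveP} and \eqref{eq:moveQ}, it holds because $f_1\ge e^{-5/2}f_0$ when
$y\in[-2,-1]$.
\end{proof}

\begin{remark}
The dependence on $\sigma$ persists under the moment constraints of \citet{chen2023}. In
\eqref{eq:twopoint}, take instead $q/p=e^{D^2/2-D^{3/2}}$ and $h^2=2D^{3/2}$, and let
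$D\to\infty$. Translate $G_1$ by $ph=o(1)$, so that the means agree. The two log odds
become $D(x-\sqrt D)$ and $(D+h)(x-ph)$. The rule $D\one\{x>\sqrt D\}$ shows that
$R(G_0,1;G_0)\le pD^2\,\E e^{Z-\sqrt D}=o(pD^2)$. On the other hand,
$m_1(x)\ge(D-h)/2$ for $x\ge ph$, so $R(G_1,1;G_0)\ge(1/8-o(1))pD^2$. Both variances are at
most $p(D+h)^2$, and $W_2^2\le4ph^2=o(pD^2)$. Centering and rescaling gives a sequence of
noise levels and of centered priors with variances at most one, along which $W_2\to0$ but
$\liminf\Reg\ge1/8$.
\end{remark}

\begin{lemma}\label{lem:linear}
Let $\xi$ be independent of $Z$. Let $\xi$ determine a vector $\theta$, a unit vector $v$,
and a smooth function $b:\R\to[-M,M]$, with $\theta$, $b'$ and $b''$ bounded uniformly in
$\xi$. Put
\[
X=\theta+Z,\qquad a=b(v\cdot Z),\qquad \rho(x)=\E[a\mid X=x],\qquad
H=\E[a^2+|\nabla a|^2],
\]
where $\nabla a=b'(v\cdot Z)v$. Then, for every $L\ge1$,
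\[
\E|\nabla\rho(X)|^2\le C\Lambda_d(L)\,(H+M^2e^{-L}).
\]
\end{lemma}

\begin{proof}
Suppose first that $L\le d$, so that $\Lambda_d(L)=\sqrt{dL}$. The function $\rho$ has
bounded first and second derivatives. The residual $\varepsilon=a-\rho(X)$ satisfies
$|\varepsilon|\le2M$, $\E\varepsilon^2\le\E a^2$ and $\E[\varepsilon\,\Delta\rho(X)]=0$.
Two Gaussian integrations by parts in $Z$ give
\[
\tfrac12\E[\varepsilon^2T]=\E[\varepsilon Z\cdot\nabla a]-\E[\varepsilon Z\cdot\nabla\rho]
=\E[\varepsilon Z\cdot\nabla a]-\E[\nabla a\cdot\nabla\rho]+\E|\nabla\rho|^2 .
\]
Use $2\nabla a\cdot\nabla\rho\le|\nabla a|^2+|\nabla\rho|^2$ and
$2|\varepsilon Z\cdot\nabla a|\le\varepsilon^2(d+T)/\sqrt d+\sqrt d\,|\nabla a|^2$ to
obtain
\[
\E|\nabla\rho|^2\le2\E[\varepsilon^2T_+]+2\sqrt d\,H .
\]
Let $\gamma=\frac14\sqrt{L/d}$. We have $\gamma T_+\le2L+e^{\gamma T-2L}$, and
$\E e^{\gamma T-2L}\le e^{-L}$ by \eqref{eq:chisq}. Thus
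$\E[\varepsilon^2T_+]\le(2LH+4M^2e^{-L})/\gamma$, which proves the claim.

Now suppose that $L>d$, so that $d+d^{1/4}\sqrt L\le2\Lambda_d(L)$. Integration by parts
gives $\E[a^2Z_i^2]=\E a^2+2\E[aZ_i\partial_ia]$, and so
\begin{equation}\label{eq:hardy}
\E[a^2Z_i^2]\le2\E a^2+4\E(\partial_ia)^2 .
\end{equation}
This also holds conditionally on $\xi$, in any orthonormal basis. Let $f$ be the density of
$X$ and $s=\nabla\log f$. Differentiating $\rho f$ gives
\[
\nabla\rho(x)=\E[\nabla a-aZ\mid X=x]-\rho(x)s(x).
\]
By \eqref{eq:hardy}, the first term has second moment at most $CdH$. With $S=4\sqrt L$,
\eqref{eq:score} gives
\[
\E\big[\rho^2|s|^2\one\{|s|>S\}\big]\le8M^2e^{-S^2/8}\,\E e^{|s|^2/4}\le8M^2e^{-L}.
\]
For what remains, set
\[
\zeta(z)=1+(|z|-2\sqrt d)_+,\qquad
F(x)=\E[1/\zeta(Z)\mid X=x]\;|s(x)|^2\,\one\{|s(x)|\le S\}.
\]
Conditional Cauchy--Schwarz gives
$\E[\rho^2|s|^2\one\{|s|\le S\}]\le\E[a^2\zeta(Z)F(X)]$. The lemma follows once we show that
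\begin{equation}\label{eq:twoclaims}
\E[a^2\zeta(Z)F(X)]\le CH\sup_{x_0}\E F(x_0+Z)
\quad\text{and}\quad
\sup_{x_0}\E F(x_0+Z)\le C(d+d^{1/4}S).
\end{equation}

For the first inequality, fix $\xi$. It is enough to dominate
$b(v\cdot z)^2\zeta(z)\varphi(z)$ by a mixture of translates of $\varphi$ with total weight
$C\int(b^2+b'^2)\varphi$. Write $z=(y,z')$ with $y=v\cdot z$. Since
$e^{(2\sqrt d+u)^2/4}\ge2^{d/2}u$ for $u\ge0$,
\[
\zeta(z)\le(1+|y|)\big(1+2^{-d/2}e^{|z'|^2/4}\big).
\]
The second factor times $\varphi(z')$ is at most the sum of the $\mathcal N(0,I_{d-1})$ and
$\mathcal N(0,2I_{d-1})$ densities. That sum is a mixture of translates of $\varphi$ with
weight $2$. The function $\phi(y)=(1+|y|)b(y)^2\varphi(y)$ is at most
$C\sum_{k\in\mathbb Z}\varphi(y-k)\sup_{[k,k+1]}\phi$, and
\[
\sum_k\sup_{[k,k+1]}\phi\le\int(\phi+|\phi'|)
\le C\int\big((1+y^2)b^2+b'^2\big)\varphi\le C\int(b^2+b'^2)\varphi .
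\tag{by \eqref{eq:hardy}}
\]

For the second inequality in \eqref{eq:twoclaims}, let $r_j=2^{j+2}\sqrt d$. Then
\[
1/\zeta(z)\le\one\{|z|\le r_0\}+\sum_{j\ge1}(4/r_j)\one\{|z|\le r_j\}.
\]
Bound each resulting term by Lemma~\ref{lem:surface} or by $S^2$, and split the sum at
$r_j=S$:
\[
\E F(x_0+Z)\le C(d+d^{1/4}S)+C\sum_{j\ge1}\frac{\min\{r_j^2+d^{1/4}S,\ S^2\}}{r_j}
\le C(d+d^{1/4}S).\qedhere
\]
\end{proof}

The next lemma is where the trivial bound $S^2$ improves to $S$. A large score can coexist
with substantial posterior mass near $x$ only in a thin layer. The factor $d^{1/4}$ is the
order of the largest Gaussian surface area of a convex set \citep{ball1993,nazarov2003}.
The division of the proof into a radial estimate and a normal estimate is modeled on
Nazarov's argument for convex sets. Here the layer need not bound a convex set, and the
maps $x\mapsto x+\tau s(x)$ replace the outward normals.

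\begin{lemma}\label{lem:surface}
Let $X=\theta+Z$, where $\theta$ is bounded and independent of $Z$. Let $f$ be the density
of $X$ and $s=\nabla\log f$. For all $r\ge\sqrt d$, $S>0$ and $x_0\in\R^d$,
\[
\int_{|s|\le S}\P(|Z|\le r\mid X=x)\,|s(x)|^2\,\varphi(x-x_0)\,dx\le C(r^2+d^{1/4}S).
\]
\end{lemma}

\begin{proof}
Translate so that $x_0=0$. Let $\kappa=e^{-|Z|^2/r^2}$ and
$\lambda(x)=-\log\E[\kappa\mid X=x]\ge0$. Differentiating $\log(e^{-\lambda}f)$ gives
$\nabla\lambda-s=(1+2/r^2)\,\E[Z\kappa\mid X=x]/\E[\kappa\mid X=x]$. By Cauchy--Schwarz and
the concavity of $u\log(1/u)$,
\[
|\nabla\lambda-s|^2\le9r^2\,\frac{\E[\kappa\log(1/\kappa)\mid X=x]}{\E[\kappa\mid X=x]}
\le9r^2\lambda .
\]
Fix an integer $j\ge1$, and put $A=\{\lambda<j\}$ and $K=3r\sqrt j$. Then $K\ge3\sqrt d$,
and $|\nabla\lambda-s|\le K$ on $A$. Since
$\P(|Z|\le r\mid X=x)\le e^{1-\lambda}\le\sum_{j\ge1}e^{2-j}\one\{\lambda<j\}$, it suffices
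to prove
\begin{equation}\label{eq:level}
\int_{A\cap\{|s|\le S\}}|s|^2\varphi\le Cj\,(K^2+d^{1/4}S).
\end{equation}
Let $\beta=2K+1+d^{-1/4}S$. Split $A\cap\{|s|\le S\}$ into the part $A'$ on which
$x\cdot s(x)>\beta|x|$ and the remaining part $A''$.

To treat $A'$, fix a unit vector $v$ and an integer $k\ge0$, and let
$\gamma(u)=v\cdot s(uv)$. Suppose that $uv\in A'$ for some $u\in[k,k+1]$, and let $u_*$ be
the infimum of such $u$. We have $\gamma(u_*)\ge\beta$, and $\gamma'\ge-1$ by
\eqref{eq:score}. So $\gamma\ge2K$ on $[u_*,k+1]$. Almost everywhere on that interval,
\[
\frac{d}{du}\min\{\lambda(uv),j\}\ge\one_A(uv)\,(\gamma(u)-K)\ge\tfrac12\one_A(uv)\,\gamma(u).
\]
As $\min\{\lambda,j\}$ takes values in $[0,j]$, we get
$\int_k^{k+1}\one_{A'}(uv)\gamma(u)\,du\le2j$. On $A'$ we also have
$|s|^2\le S^2\le d^{1/4}S\gamma$. The density of $|Z|$ is unimodal and bounded by $1$, so
its suprema over the intervals $[k,k+1]$ sum to at most $3$. Integrating in polar
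coordinates,
\[
\int_{A'}|s|^2\varphi\le6j\,d^{1/4}S .
\]

To treat $A''$, let $\tau_0=1/(K^2+d^{1/4}S)\le1/(9d)$. For $\tau\in[0,\tau_0]$, the map
$\Psi_\tau(x)=x+\tau s(x)$ has symmetric Jacobian $J\succeq(1-\tau)I_d$. It is the gradient
of a smooth strongly convex function, and hence a diffeomorphism of $\R^d$. Moreover,
\begin{equation}\label{eq:jacobian}
J^{-1}\preceq2I_d,\qquad(\det J)\,J^{-1}\succeq(1-\tau)^{d-1}I_d\succeq\tfrac12I_d .
\end{equation}
For fixed $y$, the path $x_\tau=\Psi_\tau^{-1}(y)$ has velocity $-J^{-1}s$. While
$x_\tau\in A$,
\[
-\frac{d}{d\tau}\lambda(x_\tau)=\nabla\lambda^\top J^{-1}s
\ge\tfrac12s^\top J^{-1}s-\tfrac12(\nabla\lambda-s)^\top J^{-1}(\nabla\lambda-s)
\ge\tfrac12s^\top J^{-1}s-K^2 .
\]
Integrating the derivative of $\min\{\lambda(x_\tau),j\}$ yields
$\int_0^{\tau_0}(\one_A\,s^\top J^{-1}s)(x_\tau)\,d\tau\le2j+2K^2\tau_0\le4j$. For any
function $\mu\ge0$, \eqref{eq:jacobian} and the substitution $y=\Psi_\tau(x)$ now give
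\begin{equation}\label{eq:flow}
\int_A|s|^2\int_0^{\tau_0}\mu(\Psi_\tau(x))\,d\tau\,dx
\le2\int_0^{\tau_0}\!\!\int_As^\top J^{-1}s\;\mu(\Psi_\tau(x))\det J\,dx\,d\tau
\le8j\int\mu .
\end{equation}
Choose $\mu(y)=(2+|y|/\sqrt d)\varphi(y)$, so that $\int\mu\le3$. If $x\in A''$ and
$\tau\le\tau_0/(1+|x|/\sqrt d)$, then $\tau|s|\le1$ and
$\tau\,x\cdot s\le\tau_0\beta\sqrt d\le1$. For such $x$ and $\tau$,
\[
\mu(\Psi_\tau(x))\ge e^{-2}(1+|x|/\sqrt d)\,\varphi(x).
\]
The inner integral on the left of \eqref{eq:flow} is therefore at least
$e^{-2}\tau_0\varphi(x)$ on $A''$. Thus $\int_{A''}|s|^2\varphi\le Cj/\tau_0$, and
\eqref{eq:level} follows.
\end{proof}

The last two lemmas construct the priors for Theorem~\ref{thm:lower}, in the notation of
\eqref{eq:I}. The first uses a random codebook close to the decoding threshold, as in
\citet{poltyrev1994}. The second is a smoothed form of the random polytope of
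\citet{nazarov2003}.

\begin{lemma}\label{lem:code}
There is an absolute constant $u_0\ge2$ with the following property. Whenever
$u_0\le u\le\sqrt n$ and $1\le b\le u\sqrt n/2$, there are compactly supported $P,Q$ on
$\R^n$ and $p\in[e^{-u^2},1/2]$ such that $\mathcal I(b)\ge c\,p\,b\,u\sqrt n$.
\end{lemma}

\begin{proof}
Here $Z\sim\mathcal N(0,I_n)$. Let $\chi$ be the density of $|Z|^2$, so that
$-(\log\chi)'(y)=(y-n+2)/(2y)$ and $\chi(n)\asymp n^{-1/2}$. Put
\[
y_0=n+u\sqrt n\le2n,\qquad p=320\,\chi(y_0)\sqrt n/u .
\]
Since $0\le\log(\chi(n)/\chi(y_0))\le u^2/4+1$, we have $ce^{-u^2/4}/u\le p\le C/u$. So
$p\in[e^{-u^2},1/2]$ if $u_0$ is large enough.

Let $P$ be uniform on a cube $\mathcal C$, and let $Q$ be the empirical measure of $N$
independent draws $\vartheta_1,\dots,\vartheta_N$ from $P$. Fix the volume of the cube by
$p/|\mathcal C|=(q/N)(2\pi)^{-n/2}e^{-y_0/2}$, so that the cube grows with $N$. Call $x$
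\emph{interior} if the ball of radius $\sqrt{y_0}$ about $x$ lies in $\mathcal C$,
$|\mathcal C|f_P(x)\in[3/4,1]$, and $|m_P(x)-x|\le\sqrt n/4$. These conditions hold once
the distance from $x$ to the complement of $\mathcal C$ exceeds a number depending only on
$n$. Take $N$ so large that half of the cube is interior.

Fix an interior $x$, and put $v_j=e^{(y_0-|x-\vartheta_j|^2)/2}$. Then, for any $F\ge0$,
\begin{equation}\label{eq:planted}
qf_Q(x)=\frac p{|\mathcal C|}\sum_jv_j,\qquad
N\,\E[v_1F(x-\vartheta_1)]=\frac qp\,\E[F(Z)\one\{x-Z\in\mathcal C\}].
\end{equation}
Let $Y_j=\min\{1,v_j\}(1+|x-\vartheta_j|^2/n)$. By \eqref{eq:planted},
\begin{align*}
pN\,\E Y_1&\le\int_0^\infty\min\{1,e^{(y-y_0)/2}\}(1+y/n)\chi(y)\,dy\\
&\le\chi(y_0)\Big[3\int_0^{y_0}(y/y_0)^{n/2-1}dy
+\int_0^\infty(3+y/n)e^{-uy/(4\sqrt n)}dy\Big]
\le\frac{40\chi(y_0)\sqrt n}{u}=\frac p8 .
\end{align*}
Let $E_j$ be the event that $1\le v_j\le e^b$ and $\sum_{i\ne j}Y_i\le1/4$. These events
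are disjoint. The second requirement is independent of $\vartheta_j$, and by Markov's
inequality it has probability at least $1/2$. On $E_j$,
\[
n\le y_0-2b\le|x-\vartheta_j|^2\le y_0,\qquad \sum_{i\ne j}v_i\le\frac14,\qquad
\sum_{i\ne j}v_i|x-\vartheta_i|\le\frac{\sqrt n}8 .
\]
It follows that $1\le v(x)\le2e^b$ and $|m_Q(x)-x|\ge\frac7{10}\sqrt n$, so that
$|m_Q(x)-m_P(x)|^2\ge cn$. Integrating over interior $x$ and using \eqref{eq:planted},
\[
\E\,\mathcal I(b)\ge cn\int_{\text{interior}}\frac p{|\mathcal C|}N\,\E[v_1\one_{E_1}]\,dx
\ge cn\,\P(y_0-2b\le|Z|^2\le y_0)\ge cnb\,\chi(y_0).
\]
The right side is a constant multiple of $p\,b\,u\sqrt n$, and some realization of $Q$
does at least as well as the average.
\end{proof}

\begin{lemma}\label{lem:polytope}
Let $n$ exceed a sufficiently large absolute constant, and let $D\ge2n^{1/4}$. With
$P=\delta_0$, there are a finitely supported $Q$ on $\R^n$ and $p\in[e^{-D^2},1)$ such that
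$\mathcal I(1)\ge c\,p\,n^{1/4}D$.
\end{lemma}

\begin{proof}
Put $r=n^{1/4}$, and let $U_1,U_2,\dots$ be independent and uniform on the unit sphere. The
shell $\{n-3-\sqrt n\le|x|^2\le n-3\}$ has standard Gaussian measure at least $c$. Fix $x$
in this shell. The density of $U_1\cdot x$ at $y$ is within constant factors of
$(1-y^2/|x|^2)_+^{(n-3)/2}$. It is therefore at most $Ce^{-y^2/2}$ for all $y$. It is at
least $ce^{-y^2/2}$ for $0\le y\le2r$, because $y^2/\sqrt n$ and $y^4/n$ are bounded there.

Let $v_j=e^{D(U_j\cdot x-r)}$. Using $e^{-y^2/2}\le e^{-r^2/2-r(y-r)}$ and $D\ge2r$, we
find an absolute constant $C_1\ge1$ such that
\[
\E\min\{1,v_1\}\le Ce^{-r^2/2}\Big(\frac1r+\frac1{D-r}\Big)\le\frac{C_1e^{-r^2/2}}r,
\qquad \P(1\le v_1\le e)\ge\frac{ce^{-r^2/2}}D .
\]
Take $N=\lfloor re^{r^2/2}/(8C_1)\rfloor$, let $Q$ be the empirical measure of
$DU_1,\dots,DU_N$, and define $p$ by $q/p=Ne^{D^2/2-Dr}$. Then $v(x)=\sum_{j\le N}v_j$ and
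$1/p\le1+re^{(D-r)^2/2}\le e^{D^2}$.

Let $E_j$ be the event that $1\le v_j\le e$ and $\sum_{i\ne j}\min\{1,v_i\}\le1/4$. These
events are disjoint. By independence and Markov's inequality, their union has probability
at least $cNe^{-r^2/2}/D\ge cr/D$. On the union, $1\le v(x)\le2e$,
$qf_Q(x)\ge p\varphi(x)$, and $|m_Q(x)|\ge3D/5$, while $m_P(x)=0$. Integrating over the
shell gives $\E\,\mathcal I(1)\ge c\,p\,rD$, and some realization of $Q$ attains this
bound.
\end{proof}

\end{document}
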